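# WHEN ARE THE PLUG-IN CONFIDENCE ELLIPSOIDS FOR THE $L_1$ MEDIAN VALID?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a distribution on $\mathbb R^d$, $d\ge2$, which is not carried by a hyperplane and has no atom at its $L_1$ median $\theta$. Suppose that the mass near $\theta$ does not collapse onto a line. We prove that the plug-in confidence ellipsoids for $\theta$ have asymptotically exact coverage at all levels if and only if $E(r+|X-\theta|)^{-1}$ is slowly varying as $r\to0$. This happens if and only if the sample median is asymptotically normal under some nonrandom matrix norming. The necessity of slow variation is proved under a weaker assumption, which every centrally symmetric law satisfies. As a by-product, the plug-in estimate of the asymptotic dispersion is consistent in probability whenever $E|X-\theta|^{-1}<\infty$.

*Key words and phrases:* $L_1$ median, asymptotic dispersion, Wald statistic, converse central limit theorem, slow variation, spatial rank, maximum principle.

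## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent with a common law $F$ on $\mathbb R^d$, $d\ge2$. The $L_1$ median $\theta$ minimizes $E(|X-\phi|-|X|)$ over $\phi$, and the sample median $\theta_n$ is a measurable minimizer of $\sum_i|X_i-\phi|$. We assume throughout that $F$ is not carried by a hyperplane, so that $\theta$ is unique (Milasevic and Ducharme (1987)), and that $P(X=\theta)=0$.

If $E|X-\theta|^{-1}<\infty$, then $n^{1/2}(\theta_n-\theta)$ is asymptotically $N(0,D)$; see Niemiro (1992), Chaudhuri (1992) and, for this form of the assumption, Romon (2022). The standard confidence ellipsoid replaces $D$ by its plug-in estimate $D_n$ and refers

$$W_n=n(\theta_n-\theta)^TD_n^{-1}(\theta_n-\theta)$$

to the $\chi^2_d$ distribution. This is hard to justify in general, because $D_n$ involves the unbounded terms $|X_i-\theta_n|^{-1}$, and $\theta_n$ is attracted to the observations.

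Bose and Chaudhuri (1993) avoided the difficulty by splitting the sample. Bose (1995) proved that $D_n-D=O_P(n^{-1/2})$ when $\theta_n$ is $n^{1/2}$-consistent and $E|X-\theta|^{-2}<\infty$. He suggested that the plug-in method may fail without this moment. Möttönen et al. (2010) treat dispersion estimation for bounded continuous densities. Godichon-Baggioni and Lu (2023) obtain a $\chi^2_d$ limit for a recursive version of $W_n$ when $\sup_\phi E|X-\phi|^{-6}<\infty$.

All these conditions are sufficient ones. For the mean, the exact answer is known: Student's statistic is asymptotically standard normal if and only if the law is centred and lies in the domain of attraction of the normal law (Giné et al. (1997)). We know of no published counterpart for the $L_1$ median, and we give one here. Put $L(r)=E(r+|X-\theta|)^{-1}$. We show the following.

(a) Suppose the mass near $\theta$ does not collapse onto a line (Assumption N below, which covers all elliptical laws). Then $W_n\Rightarrow\chi_d^2$ if and only if $L$ is slowly varying at $0$, and this holds if and only if $\theta_n$ is asymptotically normal under some nonrandom norming.

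(b) Under the weaker Assumption S, which covers all centrally symmetric laws, failure of slow variation makes the coverage fail to converge to its nominal value at every level close enough to one.

(c) If $E|X-\theta|^{-1}<\infty$, then $D_n\to D$ in probability. No density and no second inverse moment is needed.

The main point is necessity. Studentization could conceivably turn a non-normal $\theta_n$ into a $\chi^2_d$ statistic, and for some non-normal $\theta_n$ it does produce a multiple of $\chi^2_d$ (Corollary 2.2). We control $D_n$ by bounding the weight of an observation in terms of its spatial rank. We then show that exact coverage forces a differential identity on the rescaled limits of the population criterion. A maximum principle shows that these limits must be quadratic.

## 2. Results and discussion

For $x\ne0$ let $U(x)=x/|x|$ and $Q(x)=|x|^{-1}(I-U(x)U(x)^T)$, and set $U(0)=0$, $Q(0)=0$. Then $D=A^{-1}BA^{-1}$, where

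$$A=EQ(X-\theta),\qquad B=E[U(X-\theta)U(X-\theta)^T].$$

The matrix $B$ always exists and is positive definite, and $EU(X-\theta)=0$. The plug-in estimates are

$$A_n=n^{-1}\sum_iQ(X_i-\theta_n),\qquad B_n=n^{-1}\sum_iU(X_i-\theta_n)U(X_i-\theta_n)^T,$$

and $D_n=A_n^{-1}B_nA_n^{-1}$. The inverses exist with probability tending to one. We write

$$Z_n=n^{-1/2}\sum_iU(X_i-\theta),\qquad T_n=n^{1/2}A_n(\theta_n-\theta),\qquad W_n=T_n^TB_n^{-1}T_n .$$

Define also

$$A(r)=E\,\frac{I-U(X-\theta)U(X-\theta)^T}{r+|X-\theta|},\qquad M(t)=E(|X-\theta-t|-|X-\theta|),$$

and $h(r)=rL(r)$. The function $h$ is continuous and concave, and increases strictly from $0$ to $1$. Since $L$ is monotone, it is slowly varying at $0$ exactly when $L(2r)/L(r)\to1$ as $r\to0$. Inequalities between symmetric matrices refer to the positive semidefinite order.

**ASSUMPTION N.** For some $c>0$, $A(r)\ge cL(r)I$ for all small $r$.

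**ASSUMPTION S.** For some $c>0$, $M(t)\ge c|t|\,P(|X-\theta|\le|t|/2)$ for all small $t$.

Assumption N holds if $E|X-\theta|^{-1}<\infty$, since then $A(r)\to A$, which is positive definite. It also holds if $F$ is elliptical, because $|X-\theta|$ is then comparable to a variable independent of $U(X-\theta)$.

Assumption N implies Assumption S. Indeed, for $e=U(x)$, $x\neq0$,

$$|x-t|-|x|+e^Tt=|x-t|-e^T(x-t)\ge\frac{t^T(I-ee^T)t}{2(|x|+|t|)},$$

so that

$$M(t)\ge\tfrac12t^TA(|t|)t,\tag{2.1}$$

while $h(r)\ge\frac23P(|X-\theta|\le r/2)$. Assumption S also holds for every centrally symmetric $F$, since then $M(t)\ge E(|t|-|X-\theta|)_+$.

**THEOREM 2.1.** *Let Assumption S hold. If $P(W_n\le u)\to P(\chi_d^2\le u)$ for all $u$ in an unbounded set of positive numbers, then $L$ is slowly varying at $0$.*

**THEOREM 2.2.** *Under Assumption N the following are equivalent.*

(a) *$W_n\Rightarrow\chi_d^2$.*

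(b) *$n^{1/2}D_n^{-1/2}(\theta_n-\theta)\Rightarrow N(0,I)$.*

(c) *$C_n(\theta_n-\theta)\Rightarrow N(0,I)$ for some nonrandom $d\times d$ matrices $C_n$.*

(d) *$L$ is slowly varying at $0$.*

*If they hold and $r_n$ solves $n^{1/2}h(r_n)=1$, then*

$$A(r_n)^{-1}A_n=I+o_P(1),\qquad n^{1/2}A(r_n)(\theta_n-\theta)=Z_n+o_P(1).\tag{2.2}$$

**COROLLARY 2.1.** *If $E|X-\theta|^{-1}<\infty$, then $D_n\to D$ in probability and $W_n\Rightarrow\chi^2_d$.*

**COROLLARY 2.2.** *Suppose $F$ has a density $f$ with $f(\theta+x)=|x|^{\alpha-d}\{g(U(x))+o(1)\}$ as $x\to0$, where $\alpha>0$ and $g$ is continuous and positive. Then $W_n\Rightarrow\min(\alpha,1)^2\chi_d^2$.*

Comments on these results follow the proofs. From now on $\theta=0$. We begin with four lemmas.

Let $m$ be the number of observations equal to $\theta_n$. Define weights, which sum to one, by

$$w_i=\frac{|X_i-\theta_n|^{-1}}{\sum_j|X_j-\theta_n|^{-1}}\ \text{ if } m=0,\qquad w_i=\frac{1(X_i=\theta_n)}{m}\ \text{ if } m\ge1 .$$

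Let $\Omega_n(t,\gamma)$ be the largest value of $\sum_{i\in J}w_i$ over sets $J\subset\{i:|X_i|\le t\}$ with at most $\gamma^2n^{1/2}$ elements.

**LEMMA 2.1.** *There are constants $C,t_0>0$, depending only on $F$, such that for $n\ge2$, $t\le t_0$ and $\gamma n^{1/2}\ge1$,*

$$E\Omega_n(t,\gamma)\le C\gamma(1+n^{1/2}h(t)).$$

PROOF. Let $R_i=\sum_jU(X_i-X_j)$ be the unnormalized spatial rank of $X_i$. We claim that

$$w_i\le2/\max(1,|R_i|).\tag{2.3}$$

We use the inequality

$$|U(x)-U(y)|\le2|x-y|/|y|,\qquad y\neq0.\tag{2.4}$$

If $m=0$, then $\sum_jU(\theta_n-X_j)=0$. Subtracting this from $R_i$ gives

$$|R_i|\le2|X_i-\theta_n|\sum_j|X_j-\theta_n|^{-1}=2/w_i.$$

If $X_i=\theta_n$, the condition for a minimum is $|R_i|\le m=1/w_i$. This proves (2.3). With $y=\gamma n^{1/2}$ it follows that

$$\Omega_n(t,\gamma)\le2\gamma+2\sum_i\frac{1(|X_i|\le t,\ |R_i|\le y)}{\max(1,|R_i|)}.\tag{2.5}$$

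Given $X_i=x$, $R_i$ is a sum of $n-1$ independent copies of $U(x-X)$. This vector is bounded by one, and its covariance tends to $B$ as $x\to0$. Hence its characteristic function $\psi$ satisfies $|\psi(\omega)|^2\le1-c|\omega|^2$ for $|\omega|\le1$ and $|x|\le t_0$.

Esseen's concentration inequality (Esseen (1966); Tao and Vu (2006), Lemma 7.17) now gives, for $q\ge1$,

$$P(|R_i|\le q\mid X_i=x)\le C_dq^d\int_{|\omega|\le1/q}|\psi(\omega)|^{n-1}d\omega\le C(qn^{-1/2})^d .$$

As $d\ge2$ and a probability is at most one, the left side is at most $Cq^2/n$, with a new $C$. Summing over dyadic ranges of $|R_i|$, we find that each summand in (2.5) has expectation at most $CP(|X|\le t)\,y/n$. Finally, $P(|X|\le t)\le2h(t)$. ∎

We next describe the criterion function at an arbitrary scale. Let $K=[0,\infty]\times S^{d-1}$, a compact space with points $(\rho,e)$. Put $K_0=\{\rho=0\}$ and $K_\infty=\{\rho=\infty\}$, and write $x=\rho e$ when $\rho<\infty$. For a finite measure $\mu$ on $K$ and $s\in\mathbb R^d$ define

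$$\Phi_\mu(s)=\int(1+\rho)(|s-x|-\rho+e^Ts)\,d\mu,\qquad G_\mu(s)=\int(1+\rho)(U(s-x)+e)\,d\mu,$$

$$H_\mu(s)=\int(1+\rho)Q(s-x)\,d\mu,\qquad V_\mu(s)=\int(1+\rho)|s-x|^{-1}d\mu .$$

On $K_\infty$ the integrands are given their limiting values $\frac12s^TP_es$, $P_es$, $P_e$ and $1$, where $P_e=I-ee^T$.

The first integrand is jointly continuous in $(s,\rho,e)$, convex in $s$, and lies between $0$ and $4\max(|s|,|s|^2)$. The others are jointly continuous off $\{s=x\}$, and the second is bounded by $4\max(1,|s|)$. We call $s$ *regular* if $V_\mu(s)<\infty$. We say that $\mu$ has an atom at $s$ if $\mu\{x=s\}>0$; such a point is not regular.

Write $\nu=(1+\rho)\mu$ on $\{\rho<\infty\}$ and $A_\infty=\int_{K_\infty}P_e\,d\mu$. Then

$$\Phi_\mu(s)=\tfrac12s^TA_\infty s+\Psi(s),\tag{2.6}$$

where $\Psi\ge0$ is the contribution of $\{\rho<\infty\}$. By dominated convergence and the triangle inequality,

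$$\Psi(s)=o(|s|^2)\ \text{ as }|s|\to\infty,\qquad\Psi(s)+\Psi(-s)\ge2\int(|s|-\rho)_+\,d\nu.\tag{2.7}$$

**LEMMA 2.2.** (i) *Lebesgue almost every point is regular.*

(ii) *At a regular point $s$, $\Phi_\mu$ has a second order Taylor expansion with gradient $G_\mu(s)$ and Hessian $H_\mu(s)$. Moreover $G_\mu$ is differentiable at $s$ with derivative $H_\mu(s)$, and $s$ is a Lebesgue point of $H_\mu$.*

(iii) *If $\varphi$ is $C^2$ near $s$ and $\Phi_\mu-\varphi$ has a local maximum at $s$, then $s$ is regular.*

PROOF. Since $d\ge2$, $V_\mu$ is locally integrable. This gives (i).

Part (ii) follows by dominated convergence from three bounds. The first is $0\le|y+v|-|y|-U(y)^Tv\le|v|^2/(2|y|)$, and the second is (2.4). The third is that the average of $|\cdot-x|^{-1}$ over any ball centred at $s$ is at most $C_d|s-x|^{-1}$.

For (iii), add the symmetric second difference quotients of $\Phi_\mu$ at $s$ along the $d$ coordinate axes. The sum stays bounded above as the step tends to zero. Its integrand is nonnegative and tends to $(d-1)$ times that of $V_\mu(s)$. Apply Fatou's lemma. ∎

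For $r>0$, let $\Lambda_{n,r}$ put mass $n^{-1/2}r/(r+|X_i|)$ at $(|X_i|/r,U(X_i))$ for each $i$. Its mean is $n^{1/2}h(r)\mu_r$, where $\mu_r$ is a probability measure on $K$ not depending on $n$. Direct substitution shows, for $\Lambda=\Lambda_{n,r}$ and $s_n=\theta_n/r$, that

$$s_n\text{ minimizes }\Phi_\Lambda(s)-Z_n^Ts,\qquad H_\Lambda(s_n)=n^{1/2}rA_n,\qquad H_\Lambda(s_n)s_n=T_n.\tag{2.8}$$

Also $G_\Lambda(s_n)=Z_n$ when $m=0$. For the population,

$$\Phi_{\mu_r}(s)=\frac{M(rs)}{rh(r)},\qquad\frac{A(r)}{L(r)}=\int P_e\,d\mu_r,\qquad\frac{L(\lambda r)}{L(r)}=\int\frac{1+\rho}{\lambda+\rho}\,d\mu_r.\tag{2.9}$$

Let $\mathcal M$ be the set of weak limit points of $\mu_r$ as $r\to0$. By the last identity, $L$ is slowly varying if and only if every $\mu\in\mathcal M$ is carried by $K_\infty$.

**LEMMA 2.3.** *Suppose that $n^{1/2}h(r_n)\to b\in(0,\infty)$ along some sequence of sample sizes. Along a subsequence, the samples can be constructed on one probability space, each with its correct law, so that the following hold almost surely. First, $Z_n\to Z\sim N(0,B)$ and $B_n\to B$. Second, for all integers $k\geq1$ and all continuous $f$ on $K$,*

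$$\sup_{0<r\le kr_n}\Big|\int f\,d\Lambda_{n,r}-n^{1/2}h(r)\int f\,d\mu_r\Big|\to0,\tag{2.10}$$

$$\lim_{\gamma\to0}\limsup_n\Omega_n(kr_n,\gamma)=0.\tag{2.11}$$

*Any further tight sequence of statistics can be made to converge almost surely as well.*

PROOF. By convexity, $\theta_n\to0$ in probability. When $|\theta_n|\le\epsilon$, (2.4) shows that $B_n$ differs from $n^{-1}\sum_iU(X_i)U(X_i)^T$ by at most $n^{-1}\sum_i\min(2,4\epsilon/|X_i|)$. So $B_n\to B$ in probability.

Take $f=(1+\rho)^{-j}g(e)$, with $j\ge0$ an integer and $0\le g\le1$ continuous. Then $\int f\,d\Lambda_{n,r}$ is nondecreasing in $r$. For $r\le kr_n$, its variance is at most $h(kr_n)\to0$. Its mean is continuous in $r$, tends to $0$ as $r\to0$, and is at most $kn^{1/2}h(r_n)$. The bracketing argument of the Glivenko–Cantelli theorem gives (2.10) in probability for this $f$. Countably many such $f$, including $f=1$, span a dense subspace of $C(K)$.

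Collect in one vector of $\mathbb R^\infty$ the variables $Z_n$ and $B_n$, these countably many suprema, the variables $\Omega_n(kr_n,1/l)$ for $k,l\ge1$, and any further tight statistics. The vector is tight, so it converges in law along a subsequence. Take almost surely convergent versions by Skorokhod's theorem, and draw each sample from its conditional law given the vector.

The limit of $\Omega_n(kr_n,1/l)$ is nonincreasing in $l$ and has mean $O(1/l)$ by Lemma 2.1. This gives (2.11). Relation (2.10) extends to all $f$ because the total masses are bounded. ∎

The next lemma concerns a single outcome, so its scales and subsequences may depend on that outcome.

**LEMMA 2.4.** *Fix an outcome for which the conclusions of Lemma 2.3 hold. Suppose that along a subsequence $0<t_n=O(r_n)$, $\Lambda_n:=\Lambda_{n,t_n}\to\mu$ weakly, and $s_n:=\theta_n/t_n\to s$. Suppose that $\mu$ has no atom at $s$. Then $s$ is regular for $\mu$, and*

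$$G_\mu(s)=Z,\qquad H_{\Lambda_n}(s_n)\to H_\mu(s),\qquad T_n\to H_\mu(s)s .$$

PROOF. Let $\chi_\delta=\min\{1,(|x-s|/\delta-1)_+\}$, with value one on $K_\infty$. A superscript $\delta$ means that $\chi_\delta$ is inserted in the integral. Write $V_n,G_n,H_n$ for $V_{\Lambda_n},G_{\Lambda_n},H_{\Lambda_n}$ evaluated at $s_n$. By weak convergence, $V_n^\delta\to V_\mu^\delta(s)<\infty$, and likewise for $G_n^\delta$ and $H_n^\delta$.

Let $J=\{i:|X_i/t_n-s|<2\delta\}$. Then

$$\limsup_nn^{-1/2}\#J\le(1+|s|+2\delta)\,\mu\{|x-s|\le2\delta\},$$

which tends to zero with $\delta$. By (2.11), so does $\eta(\delta)=\limsup_n\sum_{i\in J}w_i$.

If $m\ge1$ and $n$ is large, this sum equals one. Hence $m=0$ eventually, so that $G_n=Z_n$ and

$$V_n-V_n^\delta\le V_n\sum_{i\in J}w_i .$$

For small $\delta$ this gives $\limsup V_n\le V_\mu^\delta(s)/(1-\eta(\delta))<\infty$. Therefore $V_\mu(s)=\sup_\delta V^\delta_\mu(s)\le\liminf V_n<\infty$.

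Finally, $\|H_n-H_n^\delta\|\le V_n-V_n^\delta$ and $|G_n-G_n^\delta|\le2n^{-1/2}\#J$. Let $n\to\infty$ and then $\delta\to0$. ∎

PROOF OF THEOREM 2.1. Let $\mathcal U$ be the given unbounded set. We use the dual norms $|s|_B=|B^{1/2}s|$ and $|z|_*=|B^{-1/2}z|$, so that $|Z|_*^2$ is $\chi^2_d$. When $\mu\in\mathcal M$ is fixed we drop it from the subscripts. Passing to the limit in Assumption S gives

$$\Phi(s)\ge c|s|\,\nu\{\rho<|s|/2\}\qquad\text{for all }s.\tag{2.12}$$

Given $\mu\in\mathcal M$ and $b>0$, take radii $r\to0$ with $\mu_r\to\mu$, and pair each with the sample size $n=\lceil b^2/h(r)^2\rceil$. Thin the sequence so that these sizes are distinct, call the radii $r_n$, and apply Lemma 2.3. We call this the *$(\mu,b)$ construction*.

In it, $\Lambda_{n,r_n}\to b\mu$. So the convex functions in (2.8) converge locally uniformly to $b\Phi(s)-Z^Ts$. If this limit tends to infinity with $|s|$, then $\theta_n/r_n$ is bounded and its limit points minimize the limit function.

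Let $\mathcal O$ be the set of regular points at which $H$ is positive definite. If $Z=bG(s)$ with $s\in\mathcal O$, then $s$ is the unique minimizer, and $\theta_n/r_n\to s$. Lemma 2.4 gives

$$W_n\to b^2|H(s)s|_*^2\qquad\text{when }Z=bG(s),\ s\in\mathcal O.\tag{2.13}$$

Also, $G$ is injective on $\mathcal O$ and differentiable at each of its points. By the area formula (Fremlin (2001), 263D), the image $G(\mathcal E)$ of a Borel set $\mathcal E\subset\mathcal O$ has Lebesgue measure $\int_{\mathcal E}\det H$. This is positive whenever $\mathcal E$ has positive measure.

We also note that *$\mathcal O$ has full measure unless $\mu$ is carried by $K_0$ or by $K_\infty$.* Indeed, at a regular point $s$, $v^TH(s)v=0$ with $v\neq0$ requires that $A_\infty v=0$ and that $\nu$, viewed on $\mathbb R^d$, be carried by the line $s+\mathbb Rv$. This confines $s$ to one fixed line if the support of $\nu$ contains two points. It does the same if the support is one point and $A_\infty\ne0$, since $A_\infty$ then has rank at least $d-1$. If the support is a single point $x_0\ne0$ and $A_\infty=0$, then $\Phi(-\tau x_0)=0$ for all $\tau>0$, contrary to (2.12). The remaining cases are those of $K_0$ and $K_\infty$.

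*Step 1. Every $\mu\in\mathcal M$ satisfies*

$$|H(s)s|_*\le|G(s)|_*\quad\text{at all regular points,}\tag{2.14}$$

*and has no atom at any $s\ne0$.*

If $\mu$ is carried by $K_0$, then $H(s)s=0$. If it is carried by $K_\infty$, then $H(s)s=G(s)$. So we may assume that $\mathcal O$ has full measure.

Suppose (2.14) fails on a set of positive measure. Then for some $0<a<a'$ the set

$$\mathcal E=\{s\in\mathcal O:|G(s)|_*<a,\ |H(s)s|_*>a'\}$$

has positive measure. For $u\in\mathcal U$, use the $(\mu,b)$ construction with $b=u^{1/2}/a'$. By (2.13) and Fatou's lemma,

$$P(\chi_d^2>u)=\lim P(W_n>u)\ge P(Z\in bG(\mathcal E))\ge c'b^d\exp\{-u(a/a')^2/2\},$$

where $c'>0$ does not depend on $u$. This is false for large $u$. Thus (2.14) holds almost everywhere, and by Lemma 2.2(ii) it holds at every regular point.

If there were an atom at $x_0\ne0$, then $s^TH(s)s$ would be at least a positive multiple of $s^TQ(s-x_0)s$. This is essentially unbounded near $x_0$, whereas $G$ is locally bounded. So there is no such atom.

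*Step 2. In any $(\mu,b)$ construction, almost surely,*

$$\theta_n/r_n\text{ bounded}\quad\Longrightarrow\quad\limsup W_n\le|Z|_*^2.\tag{2.15}$$

Indices with $\theta_n=0$ have $W_n=0$. For the others, put $t_n=|\theta_n|$. Any subsequence has a further subsequence along which

$$\theta_n/t_n\to s\in S^{d-1},\qquad n^{1/2}h(t_n)\to b'\in[0,\infty),\qquad\mu_{t_n}\to\mu'\in\mathcal M .$$

By (2.10), $\Lambda_{n,t_n}\to b'\mu'$, and by Step 1 this measure has no atom at $s$. Apply Lemma 2.4. If $b'=0$, then $T_n\to0$. Otherwise $s$ is regular for $\mu'$, $Z=b'G_{\mu'}(s)$ and $T_n\to b'H_{\mu'}(s)s$. Now (2.14) for $\mu'$ gives (2.15).

*Step 3. Choice of a limit measure.* Assume from now on that $L$ is not slowly varying. We shall reach a contradiction.

Suppose first that every member of $\mathcal M$ is carried by $K_0$. The argument of Step 2 then gives $T_n\to0$ whenever $\theta_n/r_n$ is bounded. By (2.12), $\Phi(s)\ge c|s|$, so $\theta_n/r_n$ is bounded when $|Z|<cb$. Hence $P(\chi_d^2\le u)\ge P(|Z|<cb)$ for $u\in\mathcal U$ and every $b$. This is impossible.

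By (2.9), the continuous function $L(2r)/L(r)\in[\frac12,1]$ therefore tends neither to $1$ nor to $\frac12$ as $r\to0$. So it has a limit point in $(\frac12,1)$. The corresponding $\mu\in\mathcal M$ is carried neither by $K_0$ nor by $K_\infty$. Fix this $\mu$. Then $\nu\ne0$ and $\mathcal O$ has full measure. By (2.12),

$$\kappa:=\liminf_{|s|\to\infty}\Phi(s)/|s|_B\in(0,\infty].$$

*Step 4. At all regular points,*

$$|H(s)s|_*\ge\min\{|G(s)|_*,\kappa\}.\tag{2.16}$$

Let $0<a<\kappa$ and $\mathcal E=\{s\in\mathcal O:|H(s)s|_*<a<|G(s)|_*\}$. Fix $u\in\mathcal U$, and use the $(\mu,b)$ construction with $b=u^{1/2}/a$.

On the event $\{|Z|_*^2<u\}$ we have $|Z|_*<b\kappa$. There $\theta_n/r_n$ is bounded, and $W_n<u$ eventually by (2.15). On the disjoint event $\{Z\in bG(\mathcal E)\}$, $W_n<u$ eventually by (2.13). Hence

$$P(\chi_d^2\le u)=\lim P(W_n\le u)\ge P(\chi^2_d<u)+P(Z\in bG(\mathcal E)).$$

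So $\mathcal E$ is null. Letting $a$ run through the rationals gives (2.16) almost everywhere, and Lemma 2.2(ii) extends it to all regular points.

*Step 5. We have $\kappa=\infty$.* Suppose not. By convexity and $\Phi(0)=0$, there is a unit vector $v$ with $\Phi(\tau v)=O(\tau)$ as $\tau\to\infty$. Then $A_\infty v=0$ by (2.6), and $\nu$ is finite by (2.12).

Convexity also gives $G(s)^Ts\ge\Phi(s)$. So (2.16) yields $|H(s)s|\ge c_1>0$ for almost all large $s$. Choose $\eta>0$ with $\eta\|A_\infty\|\le c_1/2$, and consider the tube

$$\mathcal T=\{s=\tau v+y:\ \tau\ge1,\ y\perp v,\ |y|\le\eta\}.$$

On $\mathcal T$ we have $|A_\infty s|\le c_1/2$. Hence $\int|Q(s-x)s|\,d\nu\ge c_1/2$ for almost all $s\in\mathcal T$ with $\tau$ large, and

$$\int_{\mathcal T}\int\tau^{-1}|Q(s-x)s|\,d\nu\,ds=\infty.\tag{2.17}$$

On the other hand,

$$\tau^{-1}|Q(s-x)s|\le|Q(s-x)v|+\frac{\eta}{\tau|s-x|}.$$

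The first term is $|z_\perp|/|z|^2$, where $z=s-x$ and $z_\perp$ is its component orthogonal to $v$. Its integral along any line parallel to $v$ is at most $\pi$. The second term is at most $\eta|s-x|^{-1}$ when $|s-x|\le1$. Otherwise it is at most $\eta\{\tau^{-2}+\min(1,(\tau-v^Tx)^{-2})\}$.

Both terms therefore have integrals over $\mathcal T$ that are bounded uniformly in $x$. As $\nu$ is finite, this contradicts (2.17).

*Step 6. The maximum principle.* We now know that

$$|H(s)s|_*\ge|G(s)|_*\quad\text{at all regular points.}\tag{2.18}$$

Let $\lambda\geq0$ be the maximum of $s^TA_\infty s/|s|_B^2$, attained at $v$. Since $\nu\ne0$, (2.7) shows that $\Psi(s_0)>0$ for some multiple $s_0$ of $v$. Thus $\Phi(s_0)>\frac12\lambda|s_0|_B^2$. Choose $\beta>0$ so small that $\Phi(s_0)>\varphi(s_0)$, where

$$\varphi(s)=\tfrac12(\lambda+\beta)|s|_B^2+\beta|s|_B .$$

By (2.6) and (2.7), $\Phi-\varphi\to-\infty$ at infinity. It vanishes at $0$, so it attains a positive maximum at some $s\ne0$. By Lemma 2.2(iii), $s$ is regular. Put $\xi=\lambda+\beta+\beta/|s|_B$. The first and second order conditions for a maximum give

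$$G(s)=\xi Bs,\qquad0\le H(s)\le\nabla^2\varphi(s)\le\xi B,\qquad s^TH(s)s\le(\lambda+\beta)|s|_B^2 .$$

The middle relation implies $H(s)B^{-1}H(s)\le\xi H(s)$. Consequently

$$|H(s)s|_*^2\le\xi(\lambda+\beta)|s|_B^2<\xi^2|s|_B^2=|G(s)|_*^2 .$$

This contradicts (2.18) and proves the theorem. ∎

PROOF OF THEOREM 2.2. Clearly (b) implies (a), and (a) implies (d) by Theorem 2.1. For the rest, let $n^{1/2}h(r_n)=1$. From any subsequence we may extract another along which $\mu_{r_n}\to\mu\in\mathcal M$ and Lemma 2.3 applies. It is enough to identify the limits along such subsequences.

Assume (d). Then $\mu$ is carried by $K_\infty$, so $\Phi_\mu(s)=\frac12s^TA_\infty s$ and $H_\mu\equiv A_\infty$. By (2.9), $A(r_n)/L(r_n)\to A_\infty$, which is positive definite by Assumption N. Convexity, Lemma 2.4 and the identity $n^{1/2}r_n=1/L(r_n)$ give

$$\theta_n/r_n\to A_\infty^{-1}Z,\qquad A_n/L(r_n)\to A_\infty .$$

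These limits prove (2.2), and hence (c) with $C_n=n^{1/2}B^{-1/2}A(r_n)$. They also give

$$n^{1/2}D_n^{-1/2}\theta_n=(L(r_n)^2D_n)^{-1/2}\theta_n/r_n\to(A_\infty^{-1}BA_\infty^{-1})^{-1/2}A_\infty^{-1}Z .$$

The last vector is $N(0,I)$, so (b) holds.

Assume (c). By (2.1), (2.9) and Assumption N, $\Phi_\mu\ge c/2$ on the unit sphere. So $|\theta_n|<r_n$ eventually when $|Z|<c/2$. The subgradients of $\Phi_\Lambda$ on the unit ball have norm at most $4\Lambda(K)$. So $|\theta_n|>r_n$ eventually when $|Z|>4$. Thus $P(|\theta_n|\le r_n)$ stays away from $0$ and $1$.

The matrices $C_n$ are eventually invertible. Along a further subsequence, $\theta_n/\|C_n^{-1}\|$ converges in law to a centred Gaussian vector that is not identically zero. It follows that $\|C_n^{-1}\|/r_n$ stays away from $0$ and $\infty$. By the last assertion of Lemma 2.3, we may therefore assume that $\theta_n/r_n\to Y$ almost surely, with $Y$ centred Gaussian. By (2.8), $Z\in\partial\Phi_\mu(Y)$.

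Two laws on $\mathbb R^d$, one of them absolutely continuous, have only one coupling with cyclically monotone support (McCann (1995)). Hence $Y=\Gamma Z$, where $\Gamma\ge0$ solves $\Gamma B\Gamma=\operatorname{Cov}Y$. As the graph of $\partial\Phi_\mu$ is closed, $z\in\partial\Phi_\mu(\Gamma z)$ for every $z$. Since $\partial\Phi_\mu(0)$ is bounded, $\Gamma$ is invertible, and $\Phi_\mu(s)=\frac12s^T\Gamma^{-1}s$. Now (2.6) and (2.7) force $\Psi=0$ and then $\nu=0$.

By (2.9), $L(\lambda r_n)/L(r_n)\to1$ along the full sequence, for each $\lambda>0$. In particular $h(r_n/2)/h(r_n)\to\frac12$, while $h(r_{n+1})/h(r_n)\to1$. So $r_{n+1}\ge r_n/2$ eventually. For $r_{n+1}\le r\le r_n$ we then have

$$1\ge L(2r)/L(r)\ge L(2r_n)/L(r_n/2)\to1 .$$

This is (d). ∎

PROOF OF COROLLARY 2.1. Assumption N holds, $L$ has a finite positive limit at $0$, and $A(r_n)\to A$. Use Theorem 2.2 and the consistency of $B_n$. ∎

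PROOF OF COROLLARY 2.2. Near $0$ the density is comparable to a radial function, so Assumption N holds. If $\alpha>1$, $L$ is bounded. If $\alpha=1$, $L(r)$ is asymptotic to a multiple of $\log(1/r)$. In both cases Theorem 2.2 applies.

If $\alpha<1$, then $\mu_r\to\mu$, where $\mu(K_\infty)=0$ and $\nu$ is proportional to $\rho^{\alpha-1}g(e)\,d\rho\,de$. This measure has no atoms, and $\Phi_\mu$ is homogeneous of degree $1+\alpha$ and positive away from $0$. Apply Lemma 2.3 with $n^{1/2}h(r_n)=1$. Then $\theta_n/r_n$ is bounded. At each of its limit points $s$, Lemma 2.4 and Euler's identity give $T_n\to H_\mu(s)s=\alpha G_\mu(s)=\alpha Z$. ∎

*Remarks.* (a) Assumption N cannot be dropped from the implication (d)$\Rightarrow$(a), even for symmetric laws. Let $d=2$, with coordinate vectors $e_1,e_2$. Let $F$ put mass $2^{-j-2}$ at each of $\pm2^{-j}e_1$, $j\ge1$, and mass $\frac14$ at each of $\pm e_2$. Then $L(r)\sim\frac12\log_2(1/r)$ is slowly varying. We show that $W_n$ is not tight.

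Take $n=4^k$, $r=2^{-k}$, $s_n=\theta_n/r$ and $\nu_n=n^{-1/2}\sum_i\delta_{X_i/r}$. For $l<k$, the mass of $\nu_n$ at each of $\pm2^le_1$ has mean $2^{l-2}$ and variance at most $2^{l-2}n^{-1/2}$. Hence, with $\Lambda=\Lambda_{n,r}$ and uniformly for bounded $s=(s_1,s_2)$,

$$\Phi_\Lambda(s_1e_1)=\phi(s_1)+o_P(1),\qquad\Phi_\Lambda(s)\ge\phi(s_1)+cks_2^2-o_P(1),$$

where $\phi(\tau)=\tau^2/4+\sum_{l\in\mathbb Z}2^{l-1}(|\tau|-2^l)_+$. The one-sided derivatives of $\phi$ at $1$ are $1$ and $\frac32$.

Consider the event $\{\frac98<Z_{n1}<\frac{11}8,\ Z_{n2}>1\}$, whose probability has a positive limit. On it, $s_n\to e_1$ in probability. Also $s_n\ne e_1$ with probability tending to one, since equality would force $|Z_{n2}|\le\frac14+o_P(1)$. The first coordinate of $G_\Lambda(s_n)=Z_n$ then reads

$$\tfrac14e_1^TU(s_n-e_1)+\tfrac54=Z_{n1}+o_P(1).$$

Here the displacement of $s_n$ from the axis changes the contribution of the other atoms on the axis by $O_P(s_{n2}^2)$, because $\sum_l2^l(1+2^l)^{-2}<\infty$. Thus $|e_1^TU(s_n-e_1)|\le\frac12+o_P(1)$. It follows that

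$$s_n^TT_n\ge\nu_n\{e_1\}\,s_n^TQ(s_n-e_1)s_n\to\infty$$

in probability on this event.

(b) Little is lost by excluding an atom at $\theta$. Suppose there is one, of mass $p$. Then $|EU(X-\theta)|\le p$, and $\theta$ minimizes the sample criterion exactly when $|\sum_iU(X_i-\theta)|\le\#\{i:X_i=\theta\}$. This event has limiting probability $1$ if the first inequality is strict, and $\frac12$ otherwise. Also $L(r)\sim p/r$. So all four statements of Theorem 2.2 fail.

(c) Bose (1995) regarded both $E|X-\theta|^{-1}<\infty$ and $E|X-\theta|^{-2}<\infty$ as crucial for the plug-in method. Corollary 2.1 shows that consistency in probability does not need the second. Valid inference does not even need the first. For $\alpha=1$ in Corollary 2.2, $A$ does not exist and $\theta_n$ converges at the rate $n^{1/2}\log n$, yet the unmodified ellipsoid is asymptotically exact. For $\alpha<1$ it is conservative.

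(d) The passage from convex criteria to their minimizers is standard; see Niemiro (1992). The weights $w_i$ are those of Weiszfeld's algorithm. The touching argument of Step 6 is the usual one from the theory of viscosity solutions (Crandall et al. (1992)). We have not seen inequality (2.3), or the deduction of (2.14) and (2.18) from coverage probabilities, elsewhere.

(e) We do not know whether Theorem 2.1 holds without Assumption S. Nor do we have a necessary and sufficient condition when Assumption N fails; by Remark (a), such a condition would have to involve more than the slow variation of $L$.
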